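# The Price of Finite-Value Superiorization: Tight Bounds for Variational Inequalities with a Sharp Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-value superiorization solves a variational inequality using values of its operator and of an $\epsilon$-sharp penalty mapping of the feasible set. For two classes of problems we determine, up to absolute constants, how many such calls any deterministic or randomized method needs in high dimension. Let the starting point lie within $R$ of the solution and within $d\le R$ of the feasible set.

Suppose the operator is $1$-strongly monotone and $\kappa$-Lipschitz, its norm at the solution is at most $R$, and $\epsilon\le R/(8\kappa)^4$. Then the best guaranteed coordinate accuracy is of order $\sqrt{R\epsilon}$, and it costs $\Theta\big((d/\epsilon)^2+(R/\epsilon)^{2/3}\big)$ calls.

Suppose instead that, within $2\epsilon$ of the feasible set, the operator is bounded by $1$ and is oriented toward the solution with margin $\gamma$ outside a ball of radius $\eta$, where $15\epsilon\le\gamma\le\eta\le R/24$. Then accuracy $2\eta$ costs $\Theta\big((d/\epsilon)^2+(R/\gamma)^2(\gamma/\epsilon)^{2/3}\big)$ calls.

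The matching algorithms are deterministic, store a few vectors, and need neither a Slater condition nor a membership test.

## Introduction

This paper studies the limits of the sharp penalty approach to the variational inequality (VI) problem of finding $x^\star\in X$ such that
$$\langle F(x^\star),x-x^\star\rangle\ge0\quad\text{for all }x\in X. \tag{1}$$
In large applications [2], projection onto $X$ may be as hard as the problem itself, while a direction that separates a point from $X$ is cheap. Superiorization [3] exploits this by perturbing a feasibility algorithm.

Nurminski [1] brought the idea to VI problems through the iteration
$$x^{k+1}=x^k-\theta_k\big(F(x^k)+\lambda p(x^k)\big). \tag{2}$$
Here $p$ is an $\epsilon$-sharp penalty: it separates $x$ from $X$, and it does so with margin $\epsilon$ when $x$ is farther than $\epsilon$ from $X$. The constant $\lambda$ is finite, and $X$ may have empty interior. The stated price is a coordinate error $\epsilon$. The conclusions of [1] mention an expected rate $O(k^{-1})$ and suggest that better step rules may give linear convergence. We ask how far any method can go with the same information.

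The cost of reaching the feasible set is classical. The perceptron [4] finds a point of a set containing an $\epsilon$-ball at distance $d$ in $O(1+d^2/\epsilon^2)$ separations, and this is optimal in high dimension; see [5] and the refinements [6, 7]. These results do not give the cost of moving on from a feasible point to the solution.

The $\epsilon$-expansion of $X$ is a smooth set, and Liu and Grimmer [8] accelerate optimization over smooth sets by means of the gauge. They need exact boundary points and normals. Their smoothness bound for the squared gauge is also of order $R^2/\epsilon^4$ when the expansion has diameter $R$ and inradius $\epsilon$. Recent primal VI methods [9] need linearizations of explicit constraints. A sharp penalty supplies none of this. Its value does not even tell whether the point lies in the expansion, so a method cannot see which of its cuts have a margin.

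Here we first show that no method guarantees an error of $\frac14\sqrt{R\epsilon}$, even for a projection problem in $\mathbb R^3$ (Theorem 1). In particular, Lemma 1 of [1] needs a correction. Next we prove lower bounds on the number of calls (Theorem 2) and attain them (Theorems 3 and 4). Under the assumptions in the abstract, made precise in Definitions 3 and 4, the dimension-free complexity is as follows.

| Operator | Accuracy | Optimal order of calls |
|---|---|---|
| strongly monotone, Lipschitz | from $4\sqrt{R\epsilon}$ to $R/12$ | $(d/\epsilon)^2+(R/\epsilon)^{2/3}$ |
| oriented with margin $\gamma$ | from $2\eta$ to $R/12$ | $(d/\epsilon)^2+(R/\gamma)^2(\gamma/\epsilon)^{2/3}$ |

In the first row, with $\epsilon$ tuned to a large budget of $k$ calls, the optimal error is of order $Rk^{-3/4}$ from a feasible start and $Rk^{-1/4}$ from an arbitrary one. By comparison, iteration (2) with the penalty constant of [1] and steps below $\min\{1,R/\lambda\}$ can need order $(R/\epsilon)^3$ calls for accuracy $4\sqrt{R\epsilon}$, even from a feasible start.

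The exponent $2/3$ was found by Carmon et al. [10] for a different problem: unconstrained convex minimization with an oracle that minimizes over a small ball. Our hard sets use a constraint version of Nemirovski's function [11], on which their lower bound rests. We hide it by a random rotation, as in [12].

Our algorithms rest on a *probe* of at most 26 calls. It either moves a nearly feasible point a fraction $1/m$ of the way to a target, or cuts off the target with a margin amplified by a factor of order $m$. Coupled sequences of this kind come from accelerated methods [13], and an alternative between progress and a deep cut appears for smooth functions in [6]. Perceptron steps replace projections in [14], and changing the metric along one vector goes back to Shor [15]. The new points are that the probe needs no membership information and works in ellipsoidal norms. This permits acceleration when $F$ is not a gradient, with no logarithmic loss.

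## 1 Notations and preliminaries

Let $E=\mathbb R^n$, with Euclidean norm $\|\cdot\|$ and unit ball $B$. The set $X$ is nonempty, compact and convex, and $X^\epsilon=X+\epsilon B$.

For a closed convex set $Y$, let $\rho(x,Y)$ be the distance and $\Pi_Y(x)$ the projection. Put $\nu_Y(x)=(x-\Pi_Y(x))/\rho(x,Y)$ outside $Y$, and $\nu_Y=0$ on $Y$. Then
$$\langle\nu_Y(x),x-w\rangle\ge\rho(x,Y)\quad\text{for all }w\in Y. \tag{3}$$

**Definition 1.** A Borel mapping $p:E\to B$ is an *$\epsilon$-sharp penalty* for $X$ if $\|p(x)\|=1$ outside $X$ and, for all $w\in X$,
$$\langle p(x),x-w\rangle\ge0\quad(x\in E),\qquad \langle p(x),x-w\rangle\ge\epsilon\quad(x\notin X^\epsilon).$$

This covers the Borel selections of the mapping $P_X^\epsilon$ of [1], taken on the whole space. All penalties constructed below are such selections.

A *problem* consists of $X$, a continuous operator $F:E\to E$ for which (1) has a solution $x^\star$, an $\epsilon$-sharp penalty $p$, and a point $x^0$ with
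$$\|x^0-x^\star\|\le R,\qquad \rho(x^0,X)\le d,\qquad 0\le d\le R.$$

**Definition 2.** A *call* at $x$ returns $(F(x),p(x))$. A *method* knows $x^0$ and the numerical parameters of the class. It makes finitely many calls and outputs a point $\hat x\in E$. Each call and the output are Borel functions of the earlier answers and a random seed. The method has *accuracy* $\delta$ on a class if $\|\hat x-x^\star\|\le\delta$ with probability at least $2/3$ for every problem of the class, in every dimension.

**Definition 3.** Let $\kappa\ge1$ and $\epsilon\le R/(8\kappa)^4$. The class $\mathcal P_{\rm mon}$ consists of the problems with $\|F(x^\star)\|\le R$ and
$$\langle F(x)-F(y),x-y\rangle\ge\|x-y\|^2,\qquad\|F(x)-F(y)\|\le\kappa\|x-y\|\qquad(x,y\in E).$$

**Definition 4.** Let $15\epsilon\le\gamma\le\eta\le R/24$. The class $\mathcal P_{\rm or}$ consists of the problems with $\|F\|\le1$ on $X^{2\epsilon}$ and
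$$\langle F(x),x-x^\star\rangle\ge\gamma\quad\text{for all }x\in X^{2\epsilon}\text{ with }\|x-x^\star\|>\eta.$$

The constants $1$ in these definitions are normalizations, obtained by rescaling $F$. Definition 4 requires no monotonicity. It is the orientation property on which the argument of [1] relies, imposed on a slightly larger neighborhood of $X$.

All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Accuracy of a sharp penalty mapping

A projection depends on the set only in a Hölder-$\frac12$ manner [17]. We turn this classical fact into an obstruction by giving two nearby sets indistinguishable penalties.

Let $\epsilon\le R/4$. In $\mathbb R^3$ take
$$X=[0,Re_1],\qquad a=Re_2,\qquad F(x)=x-a,\qquad x^0=0.$$
The solution on $X$ is $0$. For $\varphi\in[0,\pi/4]$ put
$$z_\varphi=\tfrac12\sqrt{R\epsilon}\,e_1+\tfrac\epsilon2(\cos\varphi\,e_2+\sin\varphi\,e_3),\qquad Y_\varphi=\operatorname{co}(X\cup\{z_\varphi\}).$$
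Then $X\subset Y_\varphi\subset X^{\epsilon/2}$ and
$$\tfrac14R\epsilon<\|z_\varphi\|^2\le\tfrac5{16}R\epsilon<\langle a,z_\varphi\rangle. \tag{4}$$
For $w\in X$ we therefore have
$$\langle F(z_\varphi),w-z_\varphi\rangle=\langle z_\varphi,w\rangle+\langle a,z_\varphi\rangle-\|z_\varphi\|^2>0.$$
Hence $z_\varphi$ is the solution on $Y_\varphi$, and $\|F(z_\varphi)\|=\rho(a,Y_\varphi)\le R$.

**Theorem 1.** *No method has accuracy $\frac14\sqrt{R\epsilon}$ on $\mathcal P_{\rm mon}$, whatever the number of calls. This holds already in $\mathbb R^3$, with a feasible start and penalties that vanish on the feasible set.*

**Proof.** Fix a dense sequence of unit vectors. For $x\notin Y_\varphi$, let $p_\varphi(x)$ be its first term $g$ that satisfies
$$\min_{w\in Y_\varphi}\langle g,x-w\rangle>0$$
and
$$\min_{w\in A}\langle g,x-w\rangle>\epsilon\quad\text{for each }A\in\{X,Y_\varphi\}\text{ with }\rho(x,A)>\epsilon.$$
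These conditions are open in $g$. By (3), they hold for $\nu_X(x)$ if $\rho(x,Y_\varphi)\le\epsilon<\rho(x,X)$, and for $\nu_{Y_\varphi}(x)$ otherwise. So $p_\varphi(x)$ exists, and it is Borel in $(\varphi,x)$.

Extended by zero on $Y_\varphi$, this mapping is a sharp penalty for $Y_\varphi$. Extended by zero on $X$, and by a unit normal to the plane of $Y_\varphi$ on $Y_\varphi\setminus X$, it is a sharp penalty for $X$. Both problems belong to $\mathcal P_{\rm mon}$, and their answers differ only on $Y_\varphi\setminus X$.

Fix the seed and run the method on $Y_\varphi$. The operator does not depend on $\varphi$, and the penalty takes values in a fixed countable set. So all calls lie in a countable set independent of $\varphi$. The sets $Y_\varphi\setminus X$ are pairwise disjoint. Thus, for all but countably many $\varphi$, the run avoids $Y_\varphi\setminus X$ and coincides with the run on $X$.

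By Fubini's theorem, for some $\varphi$ the two runs coincide almost surely. By (4), their common output cannot lie within $\frac14\sqrt{R\epsilon}$ of both solutions. One of the two success probabilities is therefore at most $1/2$. ∎

The next two examples concern iteration (2) itself.

**Example 1 (a wrong limit).** Keep $X$ and $F$, and write $z=z_0$, $Y=Y_0$. Define a sharp penalty for $X$ by
$$p=\nu_X\ \text{ outside }X^\epsilon,\qquad p=\nu_Y\ \text{ on }X^\epsilon\setminus Y,\qquad p=e_3\ \text{ on }Y\setminus X,\qquad p=0\ \text{ on }X.$$
The pair $(X,F)$ does not depend on $\epsilon$ and satisfies the hypotheses of [1, Lemma 1]. Yet (4) gives $\|z-x^\star\|>\epsilon$ and $\langle F(z)+\lambda p(z),z-x^\star\rangle<0$ for every $\lambda$. So that lemma fails as stated. Its Case B uses orientation at points outside $X$, where it was not assumed.

In fact, (2) converges to $z$. Everywhere,
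$$\langle p(x),x-z\rangle\ge\tfrac12\rho(x,Y),\qquad\langle F(z),x-z\rangle\ge-R\rho(x,Y).$$
For $\lambda\ge2R$ it follows that $\langle F(x)+\lambda p(x),x-z\rangle\ge\|x-z\|^2$. With $W_k=\|x^k-z\|^2$ and $\theta_k\le\frac12$, we obtain
$$W_{k+1}\le(1-\theta_k)W_k+2\theta_k^2(R+\lambda)^2.$$
Hence $x^k\to z$ whenever $\theta_k\to+0$ and $\sum\theta_k=\infty$. The restarts at $x^0=0$ used in [1] eventually cease, because the bound $W_k\le\|z\|^2$ persists once the steps are small.

**Example 2 (slow convergence).** Let $X=[0,R]^n$, $F(x)=x$ and $x^0=Re_1$. If $x\in X$ has a zero coordinate, let $p(x)=-e_j$, where $j$ is the first such coordinate. Elsewhere let $p=\nu_X$.

Choose steps $0<\theta_k<\min\{1,R/\lambda\}$ by any rule. For $k<n$, the point $x^k$ lies in $X$, and exactly its first $k+1$ coordinates are positive. For $1\le k<n$, therefore,
$$\|x^{k}\|^2=(1-\theta_{k-1})^2\|x^{k-1}\|^2+\theta_{k-1}^2\lambda^2\ge\big(\|x^{k-1}\|^{-2}+\lambda^{-2}\big)^{-1},$$
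and so $\|x^k\|^{-2}\le R^{-2}+k\lambda^{-2}$.

The penalty constant prescribed in [1] is at least $R^2/\epsilon$ here. For $\epsilon\le R/32$ and large $n$, accuracy $4\sqrt{R\epsilon}$ thus requires $k\ge(R/\epsilon)^3/32$.

## 3 Complexity theory

We derive both lower bounds from two conditions, which isolate the standard random rotation argument.

Fix a unit vector $a_1$. Consider a family of problems with $x^0=0$, indexed by the orthonormal frames $U=(u_1,\dots,u_K)$ orthogonal to $a_1$. Call a point $x$ *$k$-blind* if either $\|x\|>2R$, or $|\langle u_i,x\rangle|\le\epsilon$ for all $i\ge k$. For an integer $T<K$ the conditions are:

- **A1.** For each $k\le T$, some Borel function of $(x,u_1,\dots,u_k)$ equals $(F(x),p(x))$ at all $k$-blind points $x$.
- **A2.** Every $(T+1)$-blind point is farther than $R/12$ from the solution.

**Lemma 1.** *If A1 and A2 hold and $n\ge K+8(R/\epsilon)^2\ln(4K^2)$, then no method with $T$ calls has accuracy $R/12$ on the family.*

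**Proof.** Fix the seed and choose $U$ uniformly. Answer the $k$-th call by the $k$-th function of A1. Denote the calls by $x^1,\dots,x^T$ and the output by $x^{T+1}$.

The point $x^k$ depends only on $u_1,\dots,u_{k-1}$. Given these vectors, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-K$. A uniform unit vector $u$ in dimension $n'$ satisfies [16, Lemma 2.2]
$$\Pr(|\langle u,x\rangle|>t\|x\|)\le2e^{-n't^2/2}.$$
Take $t=\epsilon/(2R)$ and sum over at most $K^2$ pairs $(k,i)$. With probability at least $1/2$, every $x^k$ is $k$-blind.

On this event the simulated run is the true run, by induction on $k$, and it fails by A2. Averaging over the seed gives a frame on which the method fails with probability at least $1/2$. ∎

We now construct the feasible sets. Let $L=\lfloor d^2/(100\epsilon^2)\rfloor$, and let $M,N\ge1$ be integers. Name the $K=L+M(N+1)-1$ frame vectors, in order,
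$$b_1,\dots,b_L;\quad e_{11},\dots,e_{1N};\quad a_2,e_{21},\dots,e_{2N};\quad\dots;\quad a_M,e_{M1},\dots,e_{MN}.$$
The vectors $a_j,e_{j1},\dots,e_{jN}$ form *block* $j$. Attach to $b_i$ and $e_{ji}$, respectively, the constraints
$$\langle b_i,x\rangle\ge5\epsilon,\qquad\langle e_{ji},x\rangle\ge N^{-1/2}\langle a_j,x\rangle-8i\epsilon. \tag{5}$$
No constraint is attached to $a_j$.

Let $X_k$ be the set of points of $RB$ that satisfy the constraints attached to $u_1,\dots,u_k$. Thus $X_0=RB$, and we put $X=X_K$. The point $\bar b=5\epsilon\sum_i b_i$ belongs to $X$, and $\|\bar b\|\le d/2$. Hence $\rho(x^0,X)\le d$.

Define $p(x)=\nu_{X_t}(x)$, where $t$ is the least index with $\rho(x,X_t)>\epsilon$, and $t=K$ if there is none. By (3), this is an $\epsilon$-sharp penalty. It vanishes on $X$ and gives the exact projection direction on $X^\epsilon\setminus X$.

**Lemma 2.** *Let $3\epsilon\le R$ and $1\le k\le K$. If $x$ is $k$-blind and $\rho(x,X_k)\le3\epsilon$, then $\Pi_{X_k}(x)\in X$. Moreover, $u_k$ belongs to a block $j$, and $\langle a_j,x\rangle\le15N^{3/2}\epsilon$.*

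**Proof.** We have $\|x\|\le2R$. Therefore $z=\Pi_{X_k}(x)$ satisfies $|\langle u_i,z\rangle|\le4\epsilon$ for all $i\ge k$.

**Case A: $u_k=b_k$.** This is impossible, since $z\in X_k$ requires $\langle b_k,z\rangle\ge5\epsilon$.

**Case B: $u_k=a_j$.** At $z$, every remaining constraint has left side at least $-4\epsilon$ and right side at most $4\epsilon-8\epsilon$. So $z\in X$. Also $\langle a_j,x\rangle\le\epsilon$.

**Case C: $u_k=e_{ji}$.** The constraint attached to $u_k$ gives $N^{-1/2}\langle a_j,z\rangle-8i\epsilon\le4\epsilon$. The later constraints of block $j$ therefore have right sides at most $-4\epsilon$, so they hold at $z$. The later blocks are treated as in Case B. Finally,
$$\langle a_j,x\rangle\le3\epsilon+\sqrt N(4+8N)\epsilon\le15N^{3/2}\epsilon.\qquad∎$$

Consequently, at a $k$-blind point, both $p(x)$ and $\min\{\rho(x,X),3\epsilon\}$ can be computed as if the chain of sets ended at $X_k$. In particular, the penalty satisfies A1.

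**Theorem 2.** *Every method of accuracy $R/12$ needs, in the worst case,*

*(a) $\Omega\big((d/\epsilon)^2+(R/\epsilon)^{2/3}\big)$ calls on $\mathcal P_{\rm mon}$;*

*(b) $\Omega\big((d/\epsilon)^2+(R/\gamma)^2(\gamma/\epsilon)^{2/3}\big)$ calls on $\mathcal P_{\rm or}$.*

*The hard problems have dimension $O\big((R/\epsilon)^2\ln(R/\epsilon)\big)$.*

**Proof.** We apply Lemma 1. In both parts $K\le(R/\epsilon)^2$, and $T+1$ has the stated order. Since $X\subset RB$, it suffices to check A2 for $\|x\|\le2R$.

(a) Take
$$M=1,\qquad N=\big\lfloor(R/\epsilon)^{2/3}/64\big\rfloor\ge4,\qquad T=L+\lfloor N/2\rfloor,\qquad F(x)=x-\tfrac R2a_1.$$
The operator does not depend on $U$, so A1 holds.

The solution is $x^\star=\Pi_X(Ra_1/2)$. Comparing it with the feasible point $\bar b+\frac R4\big(a_1+N^{-1/2}\sum_ie_{1i}\big)$ gives
$$\|F(x^\star)\|^2=\|x^\star-\tfrac R2a_1\|^2\le\|\bar b\|^2+R^2/8\le R^2.$$
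So the problem belongs to $\mathcal P_{\rm mon}$. The coordinates along the $b_i$ already contribute at least $\|\bar b\|^2$ to this squared distance. Hence $\langle a_1,x^\star\rangle\ge R/2-R/\sqrt8>R/7$.

Since $512N^{3/2}\epsilon\le R$, the constraints (5) give
$$\langle e_{1i},x^\star\rangle-\epsilon\ge\frac R{7\sqrt N}-9N\epsilon\ge\frac R{8\sqrt N}.$$
A $(T+1)$-blind point differs from $x^\star$ by at least this amount in at least $N/2$ coordinates. Its distance from $x^\star$ is at least $R/(8\sqrt2)>R/12$, which is A2.

(b) Take
$$M=2\Big\lfloor\frac{R^2}{48\gamma^2}\Big\rfloor,\qquad N=\Big\lfloor\Big(\frac\gamma{15\epsilon}\Big)^{2/3}\Big\rfloor,\qquad T=L+\frac M2(N+1)-1,$$
and put
$$x^\star=\bar b+3\gamma\sum_{j=1}^M\Big(a_j+N^{-1/2}\sum_{i=1}^Ne_{ji}\Big).$$
This point satisfies (5), and $\|x^\star\|^2\le R^2/4+18\gamma^2M\le R^2$. So $x^\star\in X$.

Let $\chi(s)=\min\{1,\max\{0,s\}\}$ and $\psi_j=\chi(\langle a_j,x\rangle/\gamma-1)$. Define the continuous operators
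$$G(x)=-\sum_{j=1}^M\psi_1\cdots\psi_{j-1}(1-\psi_j)\,a_j+\psi_1\cdots\psi_M\frac{x-x^\star}{\max\{\gamma,\|x-x^\star\|\}},$$
$$F(x)=\chi\big(3-\rho(x,X)/\epsilon\big)\,G(x).$$

The vector $G(x)$ is a convex combination of vectors of norm at most $1$, and $G(x^\star)=0$. The weight of $-a_j$ is positive only if $\langle a_j,x\rangle<2\gamma$, and then $\langle-a_j,x-x^\star\rangle>\gamma$. Thus $\langle G(x),x-x^\star\rangle$ is positive for $x\ne x^\star$, and it is at least $\gamma$ for $\|x-x^\star\|\ge\gamma$. Since $F=G$ on $X^{2\epsilon}$, the point $x^\star$ is the unique solution, and the problem belongs to $\mathcal P_{\rm or}$.

To check A1, let $x$ be $k$-blind. If $\rho(x,X_k)>3\epsilon$, then $F(x)=0$. Otherwise Lemma 2 gives $\rho(x,X)=\rho(x,X_k)$ and $\langle a_j,x\rangle\le\gamma$, where $j$ is the block of $u_k$. Then $\psi_j=0$, so $G(x)$ involves only $a_1,\dots,a_j$.

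Finally, a $(T+1)$-blind point has $|\langle a_j,x\rangle|\le\epsilon$ for all $j>M/2$. Its distance from $x^\star$ is at least $2\gamma\sqrt{M/2}\ge2R/\sqrt{96}>R/12$, which is A2. ∎

## 4 Algorithms

Both algorithms keep a nearly feasible point $x$ and a free point $v$. They evaluate the penalty close to $x$, on the way toward $v$, and use the result to move one of the two points. We first describe this step in an ellipsoidal norm.

For a symmetric positive definite matrix $Q$, put
$$|u|=\langle u,Q^{-1}u\rangle^{1/2},\qquad C=\{u:|u|\le1\},\qquad h(g)=\langle g,Qg\rangle^{1/2},\qquad q(g)=Qg/h(g),$$
with $q(0)=0$. The function $h$ is the support function of $C$. For $g\ne0$,
$$|y-tq(g)-z|^2=|y-z|^2-2t\,\frac{\langle g,y-z\rangle}{h(g)}+t^2. \tag{6}$$

**Definition 5.** The ellipsoid $C$ is *admissible* if $sB\subset C\subset rB$ for some $r,s>0$ with $4r^2\le\epsilon s$. For such $C$, let
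$$Z=\{z:z+\tfrac12C\subset X^\epsilon\},\qquad D(y)=\min_{z\in Z}|y-z|.$$
A point $y$ is *near* if $D(y)\le5/4$. A *correction* replaces $y$ by $S(y)=y-\frac14q(p(y))$.

Admissibility implies $s\le r\le\epsilon/4$. The near points form a convex subset of $X^\epsilon+C$. The algorithms never compute $D$.

**Lemma 3.** *Let $C$ be admissible and $y_{j+1}=S(y_j)$.*

*(i) If some $y_j$ lies in $X^\epsilon$, then it and all later points are near.*

*(ii) If $y_0\in X^\epsilon+\tau C$ with $\tau\ge0$, then $y_j$ is near for all $j\ge6(\tau+1)^2$.*

**Proof.** We first show that $D\le1$ on $X^\epsilon$. Write $y=w+\epsilon g$ with $w\in X$ and $t=\|g\|\le1$, and put $z=y-q(g)$. Since $h(g)\ge st$, every $u\in\frac12C$ satisfies
$$\|z+u-w\|^2\le\epsilon^2t^2-\epsilon h(g)+\tfrac94r^2\le\epsilon^2t^2+\epsilon s(1-t)\le\epsilon^2.$$
Thus $z\in Z$ and $D(y)\le1$. It follows that $D(S(y))\le5/4$ for $y\in X^\epsilon$.

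If $y\notin X^\epsilon$, the unit vector $g=p(y)$ satisfies $\langle g,y-y'\rangle\ge0$ for all $y'\in X^\epsilon$. Hence
$$\langle g,y-z\rangle\ge\tfrac12h(g)\quad\text{for all }z\in Z, \tag{7}$$
and (6) gives $D(S(y))^2\le D(y)^2-3/16$. These two estimates prove (i).

In (ii), $D(y_0)\le\tau+1$. If $y_0,\dots,y_{j-1}$ all lay outside $X^\epsilon$, we would get $D(y_j)^2<0$. So (i) applies. ∎

**Probe from $x$ toward $v$ with parameter $m$.** Put $u=(v-x)/m$ and $y_0=x+u$. For $j=0,\dots,25$, evaluate $g=p(y_j)$. If $\langle g,u\rangle>h(g)/4$, stop and return the *cut* $g$. Otherwise put $y_{j+1}=S(y_j)$. If no cut occurs, return the *move* $x'=y_{26}$.

**Lemma 4.** *Let $C$ be admissible, $x$ near, $v\in E$ and $m\ge64$. If the probe returns a move, then $x'$ is near and*
$$x'=x+(v-x)/m+\xi,\qquad|\xi|\le7. \tag{8}$$
*If it returns a cut $g$, then the point $v'=v-\frac m8q(g)$ satisfies*
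$$|v'-w|^2\le|v-w|^2-m^2/64\quad\text{for all }w\in X\cup\{x\}. \tag{9}$$

**Proof.** Throughout the probe, $|y_j-y_0|\le26/4<7$.

**Case A: a cut at step $j$.** Then $g\ne0$ and $\langle g,v-x\rangle>mh(g)/4$. For $w\in X$ we have $\langle g,y_j-w\rangle\ge0$, so
$$\langle g,v-w\rangle\ge(m-1)\langle g,u\rangle-\langle g,y_j-y_0\rangle\ge\Big(\frac{m-1}4-7\Big)h(g)\ge\frac m8h(g).$$
Now (6) gives (9).

**Case B: no cut.** Formula (8) is immediate. Choose $z\in Z$ with $|x-z|\le5/4$, and suppose that $y_0,\dots,y_{25}$ all lie outside $X^\epsilon$. By (7) and the failed tests, each $g=p(y_j)$ satisfies
$$\langle g,y_j-(z+u)\rangle\ge h(g)/4.$$
By (6), $|y_{26}-z-u|^2\le25/16-26/16<0$, a contradiction. So some $y_j$ lies in $X^\epsilon$, although we do not know which. By Lemma 3(i), $x'$ is near. ∎

Both algorithms begin with an *initial phase of radius $r$*, where $\epsilon/2048\le r\le\epsilon/4$. It applies $\lceil6(1+d/r)^2\rceil=O(1+d^2/\epsilon^2)$ corrections to $x^0$, with $C=rB$. By Lemma 3, the resulting point $x$ is near. Each correction raises the squared Euclidean distance to $x^\star$ by at most $r^2/16$. Hence
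$$\|x-x^\star\|^2\le R^2+\tfrac7{16}(r+d)^2\le4R^2. \tag{10}$$

---

**Algorithm 1: oriented operators.**

**Data:** a problem of $\mathcal P_{\rm or}$.

**Result:** a point $v\in x^\star+2\eta B$.

**Initialization.** Put $m=\max\{64,(\gamma/\epsilon)^{2/3}\}$, $r=\gamma/(4m^{3/2})$ and $Q=r^2I$. Obtain $x$ from the initial phase of radius $r$, and put $v=x$.

**Repeat** for $\lceil5000\,mR^2/\gamma^2\rceil$ rounds:

- If $\|v-x\|\le\gamma/2$, make the *operator step* $v\leftarrow v-\frac\gamma2F(x)$.
- Otherwise probe from $x$ toward $v$. On a move, put $x\leftarrow x'$. On a cut, put $v\leftarrow v-\frac m8q(g)$.

---

**Theorem 3.** *On $\mathcal P_{\rm or}$, Algorithm 1 attains accuracy $2\eta$ with $O\big((d/\epsilon)^2+(R/\gamma)^2(\gamma/\epsilon)^{2/3}\big)$ calls.*

**Proof.** The number of calls follows from the description. The point $x$ is always near, so it lies in $X^{2\epsilon}$. Let $W=\|v-x^\star\|^2$, which is initially at most $4R^2$ by (10). Call an operator step *regular* if $\|x-x^\star\|>\eta$.

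- In a regular step, $\langle F(x),v-x^\star\rangle\ge\gamma/2$. So $W$ falls by at least $\gamma^2/4$, while $\|v-x\|$ grows by at most $\gamma/2$.
- By (9), a cut lowers $W$ by at least $\gamma^2/(1024m)$ and does not increase $\|v-x\|$.
- By (8), a move lowers $\|v-x\|$ by at least $\gamma/(2m)-7r\ge\gamma/(4m)$. It leaves $W$ unchanged.

Before the first irregular operator step there are therefore at most $16R^2/\gamma^2$ operator steps, $4096mR^2/\gamma^2$ cuts and $32mR^2/\gamma^2$ moves. So an irregular step occurs. Immediately after any such step, $\|v-x^\star\|\le\eta+\gamma\le2\eta$. No other kind of step increases $W$. ∎

For $\mathcal P_{\rm mon}$ the Euclidean probe is too coarse near the solution. Its error $\xi$ matters to first order along $F(x^\star)$, but only to second order in the orthogonal directions. We therefore flatten $C$ along an estimate of $F(x^\star)$.

---

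**Algorithm 2: strongly monotone operators.**

**Data:** a problem of $\mathcal P_{\rm mon}$, and $\alpha=10^{-3}$.

**Result:** a point $z\in x^\star+4\sqrt{R\epsilon}\,B$.

**Initialization.** Obtain $z$ from the initial phase of radius $\alpha\epsilon$, and put $\Delta=2R$.

**While** $\Delta>4\sqrt{R\epsilon}$, perform a *stage*:

1. Put $c=F(z)$ and
$$m=\max\Big\{\Big(\frac\Delta\epsilon\Big)^{2/3},\Big(\frac R\epsilon\Big)^{1/2}\Big\},\qquad r=\frac{\alpha\Delta}{m^{3/2}},\qquad H=\Big(I+\frac{cc^\top}{m\Delta^2}\Big)^{-1},\qquad Q=r^2H.$$
2. Put $v=z$. Obtain $x$ from $z$ by 300 corrections.
3. Probe from $x$ toward $v$ until $J=\lceil10^5m\rceil$ moves have occurred. On a cut, put $v\leftarrow v-\frac m8q(g)$. On a move, put $x\leftarrow x'$ and $v\leftarrow v-\frac\alpha mHF(v)$.
4. Replace $z$ by the mean of the $J$ points $x'$, and halve $\Delta$.

---

Since $H$ differs from $I$ by a matrix of rank at most one, each call needs only $O(n)$ further arithmetic.

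**Theorem 4.** *On $\mathcal P_{\rm mon}$, Algorithm 2 attains accuracy $4\sqrt{R\epsilon}$ with $O\big((d/\epsilon)^2+(R/\epsilon)^{2/3}\big)$ calls.*

**Proof.** Put $f=F(x^\star)$ and $\ell(y)=\langle f,y-x^\star\rangle$. By (1), $\ell\ge0$ on $X$. We prove by induction that every stage starts with
$$\|z-x^\star\|\le\Delta,\qquad|\ell(z)|\le\Delta^2,\qquad z\in X^\epsilon+6C, \tag{11}$$
and that the first two inequalities also hold at termination.

*The ellipsoid.* Definition 3 gives $m\ge64\kappa^2$. By the first inequality of (11), $\|c-f\|\le\kappa\Delta\le\Delta\sqrt m/8$. With $\beta=r\Delta\sqrt m=\alpha\Delta^2/m$, the norm of the stage is
$$|u|^2=\|u\|^2/r^2+\langle c,u\rangle^2/\beta^2. \tag{12}$$
Thus $C\subset rB$. The smallest semi-axis $s$ of $C$ satisfies
$$r/s\le1+\|c\|/(\Delta\sqrt m)\le2+R/(\Delta\sqrt m).$$
Consequently,
$$4r^2/s\le8\alpha\Delta m^{-3/2}+4\alpha Rm^{-2}\le12\alpha\epsilon,$$
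and $C$ is admissible.

In the first stage, $r=\alpha\epsilon$ and $s\ge r/3$. So (11) holds there by the initial phase, (10) and $\|f\|\le R$.

Write $\|g\|_H=\langle g,Hg\rangle^{1/2}=h(g)/r$. Then $\|g\|_H\le\|g\|$ and $\|c\|_H\le\Delta\sqrt m$. Hence $\|f\|_H\le2\Delta\sqrt m$, and
$$h(f)\le2\alpha\Delta^2/m,\qquad\|F(v)\|_H\le\sqrt m\,\big(2\Delta+\|v-x^\star\|\big). \tag{13}$$

*The merit function.* Define
$$\omega=R\epsilon+h(f)\le\big(\tfrac1{16}+\alpha\big)\Delta^2,\qquad\Psi(y)=\ell(y)+\omega+\tfrac12\|y-x^\star\|^2.$$
Every near point $y$ lies in $X+\epsilon B+C$, so
$$\ell(y)\ge-\omega,\qquad\Psi(y)\ge\tfrac12\|y-x^\star\|^2. \tag{14}$$
The point $x_0$ obtained in step 2 is near by Lemma 3(ii) with $\tau=6$. Since $|x_0-z|\le75$, relations (11) and (13) give $\Psi(x_0)\le2\Delta^2$.

Let $v_i$ be the target of the $i$-th move and $x_i$ its result. All $x_i$ are near, by Lemma 4.

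*The free point.* Let $W=r^2|v-x^\star|^2$. By (11) and (12), initially
$$W\le\Delta^2\big(1+(1+\kappa)^2/m\big)\le2\Delta^2.$$
By (9), a cut lowers $W$ by at least $\alpha^2\Delta^2/(64m)$.

Strong monotonicity gives $\langle F(v),v-x^\star\rangle\ge\ell(v)+\|v-x^\star\|^2$. Together with (13), this shows that at a move $W$ changes by
$$-\frac{2\alpha}m\langle F(v),v-x^\star\rangle+\frac{\alpha^2}{m^2}\|F(v)\|_H^2\le-\frac{2\alpha}m\big(\Psi(v)-\omega-4\alpha\Delta^2\big).$$
Since $W\ge0$, after $k$ moves and $k'$ cuts we have
$$\sum_{i=1}^k\Psi(v_i)+\frac{\alpha\Delta^2}{128}k'\le\frac{m\Delta^2}\alpha+k(\omega+4\alpha\Delta^2). \tag{15}$$

*The near point.* By (8) and the convexity of $\Psi$,
$$\Psi(x_i)\le\Big(1-\frac1m\Big)\Psi(x_{i-1})+\frac1m\Psi(v_i)+\langle f+x_i-x^\star,\xi_i\rangle,\qquad|\xi_i|\le7.$$
By (13), (14) and $7r\le\alpha\Delta/m$, the last term is at most
$$\frac\alpha m\big(14\Delta^2+\Delta\|x_i-x^\star\|\big)\le\frac\alpha m\big(15\Delta^2+\Psi(x_i)\big).$$
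Multiply by $m$ and sum over $i\le k$. Using $\Psi(x_k)\ge0$, $\Psi(x_0)\le2\Delta^2$ and (15), we obtain
$$(1-\alpha)\sum_{i=1}^k\Psi(x_i)+\frac{\alpha\Delta^2}{128}k'\le\Big(1002\,m+\big(\tfrac1{16}+20\alpha\big)k\Big)\Delta^2. \tag{16}$$
This holds at every moment of the stage, and $k\le J$. Hence $k'=O(m)$, and the stage ends after $O(m)$ calls.

The mean $\bar x$ of $x_1,\dots,x_J$ is near. Inequality (16) with $k=J$ and convexity give $\Psi(\bar x)\le\Delta^2/8$. By (14),
$$\|\bar x-x^\star\|\le\Delta/2,\qquad|\ell(\bar x)|\le\Delta^2/4.$$

*The next stage.* Mark its parameters with a tilde. Since $\tilde\Delta=\Delta/2$ and $\tilde m\le m$, we have $r\le2\tilde r$ and $\beta\le4\tilde\beta$. Also
$$\|\tilde c-c\|\le3\kappa\tilde\Delta\le\tfrac38\tilde\Delta\sqrt{\tilde m}.$$
Every $u\in C$ therefore satisfies $\|u\|\le2\tilde r$ and $|\langle\tilde c,u\rangle|\le4\tilde\beta+\frac34\tilde\beta$. By (12), $C\subset6\tilde C$. Since $\bar x\in X^\epsilon+C$, this completes the induction.

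At termination, $\|z-x^\star\|\le\Delta\le4\sqrt{R\epsilon}$. The values of $m$ over all stages sum to
$$O\big((R/\epsilon)^{2/3}+(R/\epsilon)^{1/2}\ln(R/\epsilon)\big)=O\big((R/\epsilon)^{2/3}\big).$$
Adding the initial phase gives the claim. ∎

**Corollary.** *Let $\delta\le R/(16\kappa^2)$, and let $\epsilon\le R/(8\kappa)^4$ be chosen in the best way before the run. Then accuracy $\delta$ on $\mathcal P_{\rm mon}$ costs $\Theta\big((R/\delta)^{4/3}\big)$ calls if $d=0$, and $\Theta\big((R/\delta)^4\big)$ calls if $d=R$.*

**Proof.** Theorem 1 forces $\epsilon<16\delta^2/R$, and Theorem 2(a) then gives the lower bounds. Theorem 4 with $\epsilon=\delta^2/(16R)$ attains them. ∎

## Conclusions

For the strongly monotone class studied here, an $\epsilon$-sharp penalty guarantees the solution only to order $\sqrt{R\epsilon}$. Even with the best fixed sharpness in the range of Definition 3, no method achieves a dimension-free rate $O(k^{-1})$, let alone linear convergence. The original iteration can nevertheless be improved greatly. From a feasible start, order $(R/\epsilon)^{2/3}$ calls suffice where it may need order $(R/\epsilon)^3$. If the operator is only oriented, the cost $(\gamma/\epsilon)^{2/3}$ of moving near the feasible set must be paid order $(R/\gamma)^2$ times.

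The lower bounds on calls require high dimension, and the constants in the algorithms are large and have not been optimized. We have not determined the exact complexity for merely monotone operators, or its dependence on $\kappa$ when $\epsilon>R/(8\kappa)^4$.
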